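# Exact Edge Screening for the Multivariate Hawkes Process with Excitation and Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Witten and Shojaie (2017) showed that thresholding the cross-covariances of a linear, mutually-exciting Hawkes process yields a superset of its edge set. We study this procedure in a regime that is common in theoretical neuroscience. The link functions are non-linear and unknown, each of $p$ nodes has up to $s$ inputs, and the transfer functions have size $s^{-1/2}$ and independent random signs. The usual stability condition can then fail by a factor of $\sqrt s$. We prove that thresholding nevertheless recovers the undirected graph *exactly*, for any graph in which two nodes share only a small fraction of their neighbours. An observation time of order $g^{-2}s\log p$ suffices, where $g$ is the smallest gain of a node, and we give a matching lower bound. The condition on shared neighbours cannot be dropped. A pairwise second step recovers directions and signs. For one long recording we require a coupling constant to be less than one; for repeated trials no stability condition is needed.

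**MSC 2020 subject classifications:** Primary 60G55; secondary 62M10, 62H22.

**Keywords and phrases:** Hawkes process, screening, inhibition, cavity method, high-dimensionality.

## 1. Introduction

### 1.1. Overview of the Non-Linear Hawkes Process

Let $N=(N_1,\dots,N_p)$ be a simple point process with no events before time $0$. In the non-linear Hawkes process (Hawkes, 1971; Brémaud and Massoulié, 1996), the intensity of $N_j$ is

$$\lambda_j(t)=\phi_j(U_j(t)),\qquad U_j(t)=\mu_j(t)+\sum_{k=1}^pX_{j,k}(t),\qquad X_{j,k}(t)=\int_{[0,t)}\omega_{j,k}(t-u)\,\mathrm dN_k(u).\tag{1}$$

Here $\phi_j$ is the *link function*, $\mu_j$ is a deterministic background input, and $\omega_{j,k}$ is the *transfer function*. Negative values of $\omega_{j,k}$ represent inhibition. The edge set and its undirected version are

$$\mathcal E=\{(j,k):\omega_{j,k}\ne0\},\qquad\tilde{\mathcal E}=\{(j,k):(j,k)\in\mathcal E\text{ or }(k,j)\in\mathcal E\}.$$

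The edge $(j,k)$ points from $k$ to $j$. Let $s\le p$ be an upper bound on all in-degrees and out-degrees. Let $m\ge1$ be an upper bound on the number of common neighbours, in $\tilde{\mathcal E}$, of two distinct nodes.

Neuroscientists often declare two neurons connected when the cross-covariance of their spike trains is large. We ask when this practice finds the true graph.

### 1.2. Screening and Theory for the Hawkes Process

Chen, Witten and Shojaie (2017) gave an answer for the linear model with $\omega_{j,k}\ge0$: with high probability the screened set contains $\mathcal E$, and its size is $\mathcal O(\mathrm{card}(\mathcal E)s^{-1}T^{1/3})$. Their argument needs mutual excitation, which prevents indirect paths from cancelling an edge. It also needs the matrix $\mathbf\Omega=(\int|\omega_{j,k}|)_{j,k}$ to have norm less than one. Chen et al. (2019) allowed inhibition and proved that estimated cross-covariances concentrate, again under a contraction condition on $\mathbf\Omega$.

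Exact recovery is known in other settings. Linkerhägner et al. (2026) combine screening with regression, and show that a time of order $\log p$ is necessary and sufficient for weak excitatory interactions of fixed in-degree. They name cancellation between signed interactions as an open difficulty. Mossel and Sridhar (2026) treat non-stationary excitatory networks of bounded degree. De Santis et al. (2022) give a pairwise test that allows inhibition, in a model with instantaneous interactions and memory resets. For weights of size $s^{-1/2}$, their guarantee asks for a time of order $s^4\log p$.

Models of cortical circuits instead give each neuron many inputs of size $s^{-1/2}$, with excitation and inhibition roughly in balance (Sompolinsky, Crisanti and Sommers, 1988; van Vreeswijk and Sompolinsky, 1996). The spectral radius of $\mathbf\Omega$ is then of order $\sqrt s$. The input $U_j$ has fluctuations of order one, so the link cannot be linearized. Cross-covariances of recurrent networks have been computed by linear response approximations (Ostojic, Brunel and Hakim, 2009; Trousdale et al., 2012) and by non-rigorous cavity calculations (Clark, 2026; Wakhloo and Mizera, 2026). Those calculations anticipate the leading term in our Theorem 2. Exact recovery requires more, namely an error bound that holds for all pairs at once and is smaller than the effect of one edge.

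We prove such a bound for an arbitrary graph with random signs. To our knowledge, it gives the first guarantee of exact recovery from cross-covariances in this regime.

### 1.3. Organization of Paper

Section 2 describes the procedure and states the results. Section 3 applies them to two families of graphs. Section 4 proves the theorems, and Section 5 discusses their limits. The lemmas and propositions are proved in the Appendix.

## 2. An Edge Screening Procedure

### 2.1. Approach

Divide the observation period $[0,T]$ into bins $I_n=((n-1)h,nh]$, where $h\le1$ and $T/h$ is an integer. For an integer lag $r$, put

$$\widehat V_{j,k}(r)=\frac1{Th}\sum_nN_j(I_{n+r})N_k(I_n)-\frac{N_j([0,T])\,N_k([0,T])}{T^2}.\tag{2}$$

The sum is over those $n$ for which both bins lie in $[0,T]$. Given a range $B$ and a threshold $\zeta$, the screened set is

$$\widehat{\mathcal E}(\zeta)=\Big\{(j,k):j\ne k,\ \max_{|r|h\le B}|\widehat V_{j,k}(r)|>\zeta\Big\}.\tag{3}$$

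This is a binned form of the procedure of Chen, Witten and Shojaie (2017). The set (3) is symmetric, so the best possible outcome is $\widehat{\mathcal E}(\zeta)=\tilde{\mathcal E}$.

To orient the edges, let $(\widehat w_{j,k},\widehat w_{k,j})$ minimize

$$\sum_{|r|h\le B}\Big\{\widehat V_{j,k}(r)-h\sum_nx(n)\widehat V_{k,k}(r-n)-h\sum_nx'(n)\widehat V_{j,j}(r+n)\Big\}^2\tag{4}$$

over sequences $(x,x')$ indexed by $1\le n\le b/h$. Here $b$ bounds the support of the transfer functions. Both (3) and (4) use only $N_j$ and $N_k$, and neither uses the link functions.

We also consider $n_{\rm tr}$ independent trials of (1), each of duration $\tau$. In that case $\widehat V_{j,k}(r,r')$ is $h^{-2}$ times the sample covariance of $N_j(I_r)$ and $N_k(I_{r'})$ across trials, and the maximum in (3) is over all pairs of bins.

### 2.2. Theoretical Results

Constants may depend on the constants in the assumptions, but not on $p$, $s$, $m$, $T$ or the graph. We take $p$ to be sufficiently large.

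**Assumption 1** *Each $\phi_j$ is twice continuously differentiable, with $0<\lambda_{\min}\le\phi_j\le\lambda_{\max}$, $0<\phi_j'\le L_1$ and $|\phi_j''|\le L_2\phi_j'$.*

For example, $\phi_j$ may be a logistic function plus a positive constant.

**Assumption 2** *The following hold:*

*(a) The graph $\mathcal E$ is deterministic and has no self-loops. For $(j,k)\in\mathcal E$ we have $\omega_{j,k}=s^{-1/2}\sigma_{j,k}a_{j,k}$, where the $\sigma_{j,k}$ are independent and uniform on $\{-1,1\}$.*

*(b) The functions $a_{j,k}$ are deterministic, vanish outside $(0,b)$, are bounded in absolute value by $\theta$, are $\theta_0$-Lipschitz on $\mathbb R$, and satisfy $\int a_{j,k}^2\ge\beta^2>0$.*

*(c) $m\log^{11}p\le s$.*

The signs are drawn once and then frozen. The symbols $\mathbb P$, $\mathbb E$ and $\mathrm{Cov}$ always refer to the process with the signs held fixed. We say that a statement holds *for typical signs* if, for every $D>0$, it holds with probability at least $1-p^{-D}$ over the signs, with constants that may depend on $D$. Polynomially many such statements can be made to hold together.

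Define the coupling constant

$$\gamma=bL_1\theta\,(3+L_2\theta/2)\exp\{bL_1^2\theta^2/(2\lambda_{\min})\}.$$

**Assumption 3** *The inputs $\mu_j$ are constant in time, and $\gamma<1$.*

Assumption 3 allows $\theta$ to be a constant. In an $s$-regular graph, a contraction condition on $\mathbf\Omega$ would force $\theta=\mathcal O(s^{-1/2})$.

When the $\mu_j$ are constant, (1) has a unique stationary version, since it regenerates at every gap of length $b$ in a dominating Poisson process. The *gain* of node $j$ is $g_j(t)=\mathbb E\,\phi_j'(U_j(t))$, and $g_j$ denotes its stationary value. A node with a small gain is nearly saturated and responds little to any input.

Our main result is the following.

**Theorem 1** *Under Assumptions 1–3 there are positive constants $h,B,c_1,c_2,c_3$ such that the following holds for typical signs. Let $g\in(0,1]$ satisfy*

$$m\log^{11}p\le c_1g^2s,\qquad T\ge c_2\,g^{-2}s\log p,\tag{5}$$

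*and let $\zeta=c_3gs^{-1/2}$. Then, with probability at least $1-p^{-5}$,*

*(a) $\widehat{\mathcal E}(\zeta)\subset\tilde{\mathcal E}$;*

*(b) $\widehat{\mathcal E}(\zeta)$ contains every $(j,k)\in\mathcal E$ with $g_j\ge g$.*

*In particular, $\widehat{\mathcal E}(\zeta)=\tilde{\mathcal E}$ if $g\le\min_jg_j$.*

Since the procedure is pairwise, Theorem 1 applies unchanged to any recorded subset of the nodes. Unrecorded nodes cause neither false positives nor false negatives. Proposition 1 below shows that one can usually take $g=p^{-o(1)}$.

Theorem 1 rests on an expansion of the cross-covariance. Call a horizon $\tau$ *admissible* if it is a constant, or if Assumption 3 holds and $\tau=\mathcal O(\log p)$. Put

$$\varepsilon=s^{-1}(m\log^{11}p)^{1/2}.$$

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\tau$ be admissible. For typical signs, the following holds for all $j\ne k$ and all intervals $I,I'\subset[0,\tau]$ of length at most one. With $F=N_j(I)$ and $G=N_k(I')$,*

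$$\mathrm{Cov}(F,G)=\int_Ig_j(t)\,\mathrm{Cov}(X_{j,k}(t),G)\,\mathrm dt+\int_{I'}g_k(t)\,\mathrm{Cov}(F,X_{k,j}(t))\,\mathrm dt+\mathcal O(\varepsilon).\tag{6}$$

The two integrals vanish unless $j$ and $k$ are adjacent. Up to the error $\varepsilon$, the rest of the network affects a pair only through its two gains and its two auto-covariances.

The next result recovers directions, and removes Assumption 3 for repeated trials. Write $w_{j,k}(n)=\omega_{j,k}(nh)$ and $|x|_h=\{h\sum_nx(n)^2\}^{1/2}$.

**Theorem 3** *Let Assumptions 1 and 2 hold. In each part there are positive constants $c_4,\dots,c_7$ such that the claim holds for typical signs, whenever $\delta\in(0,1]$, $m\log^{11}p\le c_4\delta^{10}s$ and $c_5\delta^2/2\le h\le c_5\delta^2$.*

*(a) Let Assumption 3 hold, let $B$ be as in Theorem 1, and let $T\ge c_6\delta^{-10}s\log p$. With probability at least $1-p^{-5}$,*

$$|\widehat w_{j,k}-g_jw_{j,k}|_h\le\delta s^{-1/2}\quad\text{for all }j\ne k.$$

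*(b) Let $\gamma$ and the inputs $\mu_j(t)$ be arbitrary. Suppose that we observe $n_{\rm tr}\ge c_6\delta^{-10}s\log p$ trials of a constant duration $\tau\ge2b$, with $\tau/h$ an integer, and let $\zeta=c_7\delta s^{-1/2}$. With probability at least $1-p^{-5}$, the set $\widehat{\mathcal E}(\zeta)$ lies in $\tilde{\mathcal E}$ and contains every $(j,k)\in\mathcal E$ with $\inf_{t\le\tau}g_j(t)\ge\delta$.*

For $h$ below a constant, Assumption 2(b) gives

$$|w_{j,k}|_h\ge\tfrac12\beta s^{-1/2}\quad\text{for }(j,k)\in\mathcal E.\tag{7}$$

So if $\delta\le\beta\min_jg_j/8$ in part (a), thresholding $|\widehat w_{j,k}|_h$ at $2\delta s^{-1/2}$ recovers the directed graph $\mathcal E$. Each transfer function is also estimated, with its sign, up to the positive factor $g_j$.

Finally, the observation time in (5) cannot be shortened, even by a method that sees every node and knows everything except the origin of one edge.

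**Theorem 4** *Let Assumptions 1–3 hold, with $s\le p/4$, and let $a$ be a function as in Assumption 2(b). There is a constant $c_8>0$ such that the following holds for typical signs and every node $j$. Choose $k\ne j$ uniformly among the nodes not adjacent to $j$, and add the edge $(j,k)$ with transfer function $s^{-1/2}a$. If $T\le c_8\,g_j^{-2}s\log p$, then every estimator of $k$ is wrong with probability at least $1/2$.*

## 3. Examples

### 3.1. Random Graphs

**Proposition 1** *Let Assumptions 1 and 2 hold, let $\tau$ be admissible, and let $\phi_j'(\mu_j(t))$ be bounded below by a positive constant. For typical signs, $g_j(t)\ge\exp(-C\sqrt{\log p})$ for all $j$ and all $t\le\tau$. Under Assumption 3 the same bound holds for $g_j$.*

Let each directed edge be present independently with probability $d/p$, where $p^\kappa\le d\le p^{1-\kappa}$ for a constant $\kappa>0$. By Chernoff's inequality, with high probability we may take $s=2d$ and $m=\mathcal O(d^2/p+\log p)$. Then $m/s=\mathcal O(p^{-\kappa}\log p)$, while every gain is at least $p^{-o(1)}$.

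The conditions on $m$ in Theorems 1 and 3 therefore hold. Screening recovers $\tilde{\mathcal E}$ exactly in a time of order $s\log p/\min_jg_j^2$, matching Theorem 4. The second step recovers $\mathcal E$ in time $s^{1+o(1)}$.

### 3.2. Shared Parents

In their simulations, Chen, Witten and Shojaie (2017) observed exact recovery for chain graphs, and false positives when several nodes had the same parents. Theorem 1 shows that, for nodes whose gains are bounded below, shared neighbours are the only obstacle in our setting. The next result shows that the obstacle is real, and that the condition on $m$ is sharp up to the power of the logarithm.

Let $V_{j,k}(r)$ be the stationary value of $h^{-2}\mathrm{Cov}(N_j(I_{n+r}),N_k(I_n))$.

**Proposition 2** *Fix $h$ and $B$. Let $s=\lceil\log^{20}p\rceil$ and $m=\lfloor s\log\log p/\log p\rfloor$. There is a network that satisfies Assumptions 1, 2(a), 2(b) and 3 and has the following property. With probability tending to one over the signs, some non-adjacent pair has a larger value of $\max_{|r|h\le B}|V_{j,k}(r)|$ than every adjacent pair.*

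## 4. Proofs of Theoretical Results

Write $q=\log p$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $h$. We write $|\cdot|$ for the Euclidean norm. Every $N_j$ is dominated by a Poisson process of rate $\lambda_{\max}$, also conditionally on any history. We use the resulting moment bounds without comment.

### 4.1. An Integral Equation for the Influence of an Event

The Wiener–Hopf equation is not available for non-linear links. We replace it by an equation with a random kernel. The derivation uses the martingale representation and Girsanov's theorem for point processes (Brémaud, 1981); see Flint, Privault and Torrisi (2019) for related Clark–Ocone formulas. As in work on Ising models (Eldan, Koehler and Zeitouni, 2022), the aim is to use a spectral norm in place of sums of absolute values.

Fix a horizon $\tau$. A *functional* is a measurable function $F$ of the events in $[0,\tau]$ that grows at most polynomially in their number. For any trajectory, let $F_u$ be the expectation of $F$ when the events in $[0,u]$ are kept and the dynamics (1) are run afterwards. Let $\mathbb E_u$ denote the same operation with the events in $[0,u)$ kept.

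Let $D_{i,u}F$ be the change in $F$ when an event of node $i$ is inserted at time $u$ and all other events are held fixed, and let $D_uF=(D_{i,u}F)_i$. The *influence* $\psi_i^F(u)$ is the value of $F_u$ with an event of node $i$ at $u$, minus its value with no event at $u$. It includes the response of the network to the inserted event.

Conditioning on the first event after $t$ shows that $F_t$ has derivative $-\psi^F(t)\cdot\lambda(t)$ between events. Hence

$$F=F_u+\int_{(u,\tau]}\psi^F(t)\cdot\mathrm dM(t),\qquad\mathrm dM=\mathrm dN-\lambda\,\mathrm dt.\tag{8}$$

This identity holds for every trajectory. We may therefore integrate it against the law of a different process.

For predictable processes, put $\langle v,v'\rangle=\int_0^\tau\mathbb E[v(t)\cdot v'(t)]\,\mathrm dt$ and $\|v\|^2=\langle v,v\rangle$. By (8), $\mathrm{Cov}(F,G)=\langle\psi^F,\lambda\psi^G\rangle$, where the product $\lambda\psi^G$ is coordinatewise.

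For $u<t$, define

$$J_{l,i}(t,u)=\phi_l\big(U_l(t)+\omega_{l,i}(t-u)\big)-\phi_l(U_l(t)).$$

Let $L_i(t,u)$ be the likelihood ratio that changes the intensity on $(u,t)$ from $\lambda$ to $\lambda+J_{\cdot,i}(\cdot,u)$. It solves

$$L_i(t,u)=1+\sum_l\int_{(u,t)}L_i(t',u)\frac{J_{l,i}(t',u)}{\lambda_l(t')}\,\mathrm dM_l(t').\tag{9}$$

With $\mathbf L=\mathrm{diag}(L_i)$, set

$$A(t,u)=J(t,u)\mathbf L(t,u),\qquad(\mathcal Av)(t)=\int_0^tA(t,u)v(u)\,\mathrm du,\qquad d^F(u)=\mathbb E_u[\mathbf L(\tau,u)D_uF].$$

By Girsanov's theorem, $\psi_i^F(u)=d_i^F(u)+\mathbb E_u[\{L_i(\tau,u)-1\}F]$. Computing the last term from (8), (9) and the Itô isometry gives

$$\psi^F(u)=d^F(u)+\int_u^\tau\mathbb E_u[A(t,u)^{\mathrm T}\psi^F(t)]\,\mathrm dt,\quad\text{that is,}\quad\psi^F=d^F+\mathcal A^*\psi^F.\tag{10}$$

Consequently,

$$\mathrm{Cov}(F,G)=\langle d^F,Y^G\rangle,\qquad Y^G=(\mathrm{Id}-\mathcal A)^{-1}(\lambda\psi^G).\tag{11}$$

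If $F=\int f\,\mathrm dN_j$, then $d^F=fe_j$, where $e_j$ is the $j$th unit vector. So the cross-covariances of $N_k$ are governed by single coordinates of $Y^G$, with $G$ a functional of $N_k$.

### 4.2. Technical Lemmas

Assumptions 1 and 2 are in force throughout. Let $\mathcal G$ be the event that $\sup_\Delta\|\boldsymbol\omega(\Delta)\|_{\rm op}\le3\theta$, where $\boldsymbol\omega=(\omega_{j,k})_{j,k}$.

Let $\alpha=(\gamma/b)\mathbb 1_{(0,b)}$, and let $\pi=\sum_{n\ge0}\alpha^{*n}$, where $\alpha^{*0}$ is the unit mass at zero. Then $\pi([0,\tau])\le e^{\gamma\tau/b}$. If $\gamma<1$, then $\pi([t,\infty))\le Ce^{-ct}$ for all $t\ge0$.

**Lemma 1** *The event $\mathcal G$ holds for typical signs. Suppose that $\mathcal G$ holds, and that $\gamma<1$ or $\tau$ is a constant. Then $\mathcal A$ and $(\mathrm{Id}-\mathcal A)^{-1}$ have norm at most $C$. Moreover, for every functional and every history, $d_i^F(u)^2\le C\,\mathbb E_u(D_{i,u}F)^2$ and*

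$$|\psi^F(u)|\le C\int_{[0,\tau-u]}\big(\mathbb E_u|D_{u+\Delta}F|^2\big)^{1/2}\pi(\mathrm d\Delta).\tag{12}$$

Let $\mathbf C_k$ be the matrix with entries $h^{-1}\mathrm{Cov}(N_k(I_r),N_k(I_{r'}))$.

**Lemma 2** *Under the conditions of Lemma 1, the following hold:*

*(a) $c\int f^2\le\mathrm{Var}(\int f\,\mathrm dN_k)\le C\int f^2$ for bounded $f$. In particular, the spectrum of $\mathbf C_k$ lies in $[c,C]$.*

*(b) Under Assumption 3, $|x^{\mathrm T}\mathbf C_kx'|\le Ce^{-ct}|x||x'|$ if the bins that support $x'$ precede those that support $x$ by at least $t$ time units.*

*(c) Let Assumption 3 hold. Let $F$ be a bin count, a product of two bin counts, or $\phi_j'(U_j(t'))$, and suppose that $F$ depends only on events after time $t\ge b$. Then $\mathbb EF$ differs from its stationary value by at most $C\sqrt p\,e^{-ct}$.*

**Lemma 3** *Let $\mathcal G$ and Assumption 3 hold, let $B$ be a constant, and let $T\ge q^{11}$. With probability at least $1-p^{-5}$, we have $|\widehat V_{j,k}(r)-V_{j,k}(r)|\le Ch^{-2}\sqrt{q/T}$ for all $j,k$ and all $|r|h\le B+b$.*

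Lemma 1 bounds only the sum of the squared cross-covariances of a node. This still permits of order $s$ spurious partners per node, each as strong as a true edge. The next two lemmas exclude them. The first shows that random signs produce cancellation, although the law of the trajectory depends on those same signs.

**Lemma 4** *Let $\tau=\mathcal O(q)$. Let $\mathcal I$ be the set of edges into a given node, with $\ell=q$, or the set of edges out of it, with $\ell=q^2$. For $e\in\mathcal I$, let $Z_e$ be a function of the trajectory, of the signs outside $\mathcal I$, and of a parameter $z$ in a measure space of mass at most $p$. Suppose that $\int\mathbb E(\sum_eZ_e^2)^2\,\mathrm dz\le p^C$ on $\mathcal G$. Then, for typical signs,*

$$\int\mathbb E\Big(\sum_{e\in\mathcal I}\sigma_eZ_e\Big)^2\mathrm dz\le C\ell\int\mathbb E\sum_{e\in\mathcal I}Z_e^2\,\mathrm dz+p^{-20}.$$

Call $G$ *local* if it is a product of one or two factors of the form $\int f\,\mathrm dN_k$. Each $f$ must be non-random, bounded by a constant, and supported in an interval of bounded length. A superscript $[i]$ refers to the network from which the edges out of $i$ have been deleted. Quantities with this superscript are still evaluated along the trajectory of the original network. Put $S_{j,k}=s^{-1}\mathbb 1_{\{(j,k)\in\mathcal E\}}$.

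**Lemma 5** *Let $\tau$ be admissible and let $G$ be local. For typical signs, the following hold:*

*(a) For every $i$, $\ \|\psi^G-\psi^{G,[i]}\|^2+\sup_t\mathbb E(G_t-G_t^{[i]})^2\le Cq^5/s$.*

*(b) If $G$ involves only $N_k$, then $\|Y^G\|\le C$, and for every $i\ne k$,*

$$\|Y_i^G\|^2\le C\{q^5(S_{i,k}+S_{k,i})+\varepsilon^2\}.$$

Lemma 5 is the central step. Its proof removes one node at a time, in the manner of the cavity method (Mézard, Parisi and Virasoro, 1987).

We also use a standard consequence of Girsanov's theorem. If $\mathbb P$ and $\mathbb P'$ have bounded intensities $\lambda,\lambda'\ge\lambda_{\min}$, then

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\lambda_{\min}^{-1}\int_0^\tau\mathbb E|\lambda(t)-\lambda'(t)|^2\,\mathrm dt.\tag{13}$$

### 4.3. Proof of Theorem 2

**Proof.** Moving an endpoint of $I$ or $I'$ by $p^{-2}$ changes each term of (6) by $\mathcal O(1/p)=\mathcal O(\varepsilon)$. By a union bound, it is enough to treat fixed $j,k,I,I'$.

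If $j$ and $k$ are not adjacent, then (11) and Lemma 5(b) give

$$|\mathrm{Cov}(F,G)|\le\|Y_j^G\|\le C\varepsilon,\tag{14}$$

which is (6). Suppose from now on that they are adjacent.

*Step 1: deleting the edges between $j$ and $k$.* Let a superscript $0$ refer to the network without these edges. That network satisfies our assumptions, so $|\mathrm{Cov}^0(F,G)|\le C\varepsilon$ by (14). By (13), $\mathrm{KL}(\mathbb P\|\mathbb P^0)\le Cq/s$. This divergence bounds the squared Hellinger distance, so the Cauchy–Schwarz inequality gives

$$|\mathbb EZ-\mathbb E^0Z|\le C\sqrt{q/s}\,(\mathbb EZ^2+\mathbb E^0Z^2)^{1/2}\quad\text{for every }Z.\tag{15}$$

Let $\tilde G=G-\mathbb EG$ and $H=(F-\mathbb EF)\tilde G$. By (15),

$$\mathbb E^0H=\mathrm{Cov}^0(F,G)+(\mathbb E^0F-\mathbb EF)(\mathbb E^0G-\mathbb EG)=\mathcal O(\varepsilon).$$

Integrating (8) for $H$ against $\mathbb P^0$ gives $\mathbb EH=\mathbb E^0H+\mathbb E^0\Xi$, where $\Xi=\int_0^\tau\psi^H\cdot(\lambda-\lambda^0)\,\mathrm dt$.

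Only coordinates $j$ and $k$ contribute to $\Xi$. Under either law, each $\psi_l^H(t)$ and each $s^{1/2}X_{l,l'}(t)$ has bounded moments. So $\Xi$ has second moment $\mathcal O(q^2/s)$ under both laws, and (15) lets us replace $\mathbb E^0\Xi$ by $\mathbb E\Xi$ at a cost of $\mathcal O(q^{3/2}/s)$. Since $\lambda_j-\lambda_j^0=\phi_j'(U_j)X_{j,k}+\mathcal O(X_{j,k}^2)$, we obtain

$$\mathrm{Cov}(F,G)=\langle\psi_j^H,\phi_j'(U_j)X_{j,k}\rangle+\langle\psi_k^H,\phi_k'(U_k)X_{k,j}\rangle+\mathcal O(\varepsilon).\tag{16}$$

By symmetry, it suffices to study the first term.

*Step 2: computing the influence.* In the network $[j]$, an event of node $j$ changes no intensity. Hence $\psi_j^{H,[j]}(t)=\mathbb 1_I(t)(G_t^{[j]}-\mathbb EG)$. Up to a constant, $H$ is a linear combination of the local functionals $FG$, $F$ and $G$, with bounded coefficients. Lemma 5(a) therefore gives

$$\|\psi_j^H-\mathbb 1_I\,(G_\cdot-\mathbb EG)\|^2\le Cq^5/s.$$

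Also $\|X_{j,k}\|^2\le Cq/s$. Thus the first term of (16) equals

$$\int_I\mathbb E[\phi_j'(U_j(t))\,\tilde GX_{j,k}(t)]\,\mathrm dt+\mathcal O(q^3/s).\tag{17}$$

*Step 3: separating the gain.* The integrand in (17) is

$$g_j(t)\,\mathrm{Cov}(X_{j,k}(t),G)+\mathrm{Cov}\big(\phi_j'(U_j(t)),\tilde GX_{j,k}(t)\big).$$

The variable $\tilde GX_{j,k}(t)$ is a linear combination of two local functionals of $N_k$, with coefficients $\mathcal O(s^{-1/2})$. Let $G'$ be either of them, and let $\Phi=\phi_j'(U_j(t))$. By Lemma 1, $\|d_l^\Phi\|\le Cs^{-1/2}$ if $(j,l)\in\mathcal E$, and $d_l^\Phi=0$ otherwise. By (11), the Cauchy–Schwarz inequality and Lemma 5(b),

$$|\mathrm{Cov}(\Phi,G')|\le Cs^{-1/2}\|Y_k^{G'}\|+C\Big(\sum_{l\ne k:\,(j,l)\in\mathcal E}\|Y_l^{G'}\|^2\Big)^{1/2}\le Cs^{-1/2}+C\Big(\frac{q^5m}s+s\varepsilon^2\Big)^{1/2}\le Cs^{1/2}\varepsilon.$$

Here we used that at most $m$ parents of $j$ are adjacent to $k$.

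So for each $t$, the last covariance in the integrand is $\mathcal O(\varepsilon)$ for typical signs. By Fubini's theorem and Markov's inequality, for typical signs the exceptional values of $t$ have measure at most $1/p$. At those values the covariance is $\mathcal O(1)$. This proves (6). □

### 4.4. Proof of Theorem 1

**Proof.** *Step 1: discretization.* For $t\in I_r$, Assumption 2(b) gives

$$X_{j,k}(t)=\sum_nw_{j,k}(n)N_k(I_{r-n})+\int f\,\mathrm dN_k,\qquad\int f^2\le Ch^2/s.$$

By Lemma 2(a), the covariance of the last term with a bin count is $\mathcal O(h^{3/2}s^{-1/2})$. Let $\bar g_j(r)$ be the average of $g_j(t)$ over $I_r$, and let $\mathbf W_{j,k}$ be the matrix with entries $\bar g_j(r)w_{j,k}(r-r')$. Theorem 2 becomes

$$h^{-2}\mathrm{Cov}(N_j(I_r),N_k(I_{r'}))=(\mathbf W_{j,k}\mathbf C_k+\mathbf C_j\mathbf W_{k,j}^{\mathrm T})_{r,r'}+\mathcal O\big(g_*\sqrt{h/s}+h^{-2}\varepsilon\big),\tag{18}$$

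where $g_*=\bar g_j(r)\mathbb 1_{\{(j,k)\in\mathcal E\}}+\bar g_k(r')\mathbb 1_{\{(k,j)\in\mathcal E\}}$.

For the rest of this proof, $\mathbf C_k$ denotes the stationary version of that matrix. It is the operator of convolution with $hV_{k,k}$ on $\ell_2(\mathbb Z)$. By Lemma 2(c), it inherits the bounds in Lemma 2(a) and (b). For $x,x'$ supported on $1\le n\le b/h$, define

$$\mathcal T(x,x')=\mathbf C_kx+\mathbf C_j\check x',\qquad\check x'(n)=x'(-n).$$

Apply (18) to bins near $\tau=Cq$, with $C$ large, and use Lemma 2(c). For $|r|h\le B$ we get

$$V_{j,k}(r)=\mathcal T(g_jw_{j,k},g_kw_{k,j})(r)+\mathcal O\big(g_*\sqrt{h/s}+h^{-2}\varepsilon\big),\tag{19}$$

where $g_*$ is now formed from the stationary gains.

*Step 2: the two directions cannot cancel.* The operators $\mathbf C_j$ and $\mathbf C_k$ commute, and their spectra lie in $[c,C]$. The sequences $x$ and $\check x'$ have disjoint supports. Hence

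$$\mathcal T(x,x')\cdot\mathbf C_j^{-1}x=x\cdot\mathbf C_k\mathbf C_j^{-1}x\ge c|x|^2.$$

Together with the same argument for $x'$, this gives $|\mathcal T(x,x')|\ge c(|x|+|x'|)$. By Lemma 2(b), the lags with $|r|h>B$ contribute at most $Ce^{-cB}(|x|+|x'|)$ to this norm. So we can fix $B$, independently of $h$, such that the restriction $\mathcal T_B$ of $\mathcal T$ to $|r|h\le B$ satisfies

$$|\mathcal T_B(x,x')|_h\ge c(|x|_h+|x'|_h).\tag{20}$$

*Step 3: conclusion.* The left side of (20) is at most $\sqrt{2B+1}$ times the largest absolute entry of $\mathcal T_B(x,x')$. By (7), (19) and (20), there are constants $h$ and $c_3$ such that

$$\max_{|r|h\le B}|V_{j,k}(r)|\ge2c_3g_*s^{-1/2}-Ch^{-2}\varepsilon.$$

For a non-adjacent pair, (19) bounds the same maximum by $Ch^{-2}\varepsilon$. Lemma 3 adds an error of $Ch^{-2}\sqrt{q/T}$. Under (5),

$$\varepsilon+\sqrt{q/T}\le(c_1^{1/2}+c_2^{-1/2})\,gs^{-1/2}.$$

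If $c_1$ is small and $c_2$ is large, the total error is less than $\zeta=c_3gs^{-1/2}$. Both claims follow. □

### 4.5. Proof of Theorem 3

**Proof.** (a) The criterion (4) is proportional to $|\widehat V_{j,k}-\widehat{\mathcal T}_B(x,x')|_h^2$, where $\widehat{\mathcal T}_B$ is built from the estimated auto-covariances. On the event of Lemma 3, Young's inequality gives $\|\widehat{\mathcal T}_B-\mathcal T_B\|_{\rm op}\le Ch^{-2}\sqrt{q/T}$. So $\widehat{\mathcal T}_B$ satisfies (20) with $c/2$ in place of $c$.

The least-squares error is therefore at most a constant times the residual at $(g_jw_{j,k},g_kw_{k,j})$. By (19), that residual is at most

$$C\big\{\sqrt{h/s}+h^{-2}(\varepsilon+\sqrt{q/T})\big\}.$$

Choosing first $c_5$, and then $c_4$ and $c_6$, makes the error at most $\delta s^{-1/2}$.

(b) Equation (18) holds for constant $\tau$ without Assumption 3. Let $\mathbf P=\mathbf W_{j,k}\mathbf C_k+\mathbf C_j\mathbf W_{k,j}^{\mathrm T}$. Both $\mathbf W$ matrices are strictly lower triangular. So by Lemma 2(a),

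$$\mathrm{tr}(\mathbf W_{j,k}^{\mathrm T}\mathbf C_j^{-1}\mathbf P)=\mathrm{tr}(\mathbf W_{j,k}^{\mathrm T}\mathbf C_j^{-1}\mathbf W_{j,k}\mathbf C_k)\ge c\|\mathbf W_{j,k}\|_F^2,$$

and hence $\|\mathbf P\|_F\ge c\|\mathbf W_{j,k}\|_F$.

Let $(j,k)\in\mathcal E$ and $\inf_tg_j(t)\ge\delta$. By (7) and $\tau\ge2b$, we have $\|\mathbf W_{j,k}\|_F\ge c\delta h^{-1}s^{-1/2}$. As $\mathbf P$ has $(\tau/h)^2$ entries, one of them has absolute value at least $2c_7\delta s^{-1/2}$, for a constant $c_7$. For a non-adjacent pair, $\mathbf P=0$.

Truncate the counts at $C\log(pn_{\rm tr})$ and apply Bernstein's inequality. With probability at least $1-p^{-5}$, every $\widehat V_{j,k}(r,r')$ is within $Ch^{-2}\sqrt{q/n_{\rm tr}}$ of the left side of (18). Choosing the constants as in (a) makes the total error less than $\zeta$. □

### 4.6. Proof of Theorem 4

**Proof.** Work on $\mathcal G$, with $\tau=T$. Let $\mathbb P$ be the law of the original network, and let $\mathbb P^{(k)}$ be the law after $(j,k)$ is added. Let $U_j$ be the input of node $j$ without the new edge, let $X$ be the contribution of the new edge, and put $\bar U(t)=\mathbb EU_j(t)$.

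For $F=U_j(t)$ we have $|D_uF|\le\theta\mathbb 1_{\{0<t-u<b\}}$. By (12), $|\psi^F(u)|$ is bounded by a deterministic function whose supremum and integral are at most $C$. So under $\mathbb P$ or $\mathbb P^{(k)}$, equation (8) writes $U_j(t)-\bar U(t)$ as a bounded term plus a martingale with bounded jumps and bounded predictable variation. Each exponential moment of $|U_j(t)-\bar U(t)|$ is therefore bounded by a constant.

Assumption 1 gives $e^{-L_2|y|}\le\phi_j'(x+y)/\phi_j'(x)\le e^{L_2|y|}$. It follows that $g_j(t)\ge c\,\phi_j'(\bar U(t))$, and that

$$|\phi_j(U_j+X)-\phi_j(U_j)|\le\phi_j'(\bar U)\,|X|\exp(L_2|U_j-\bar U|+L_2|X|).$$

By (13), Hölder's inequality and Lemma 2(c),

$$\mathrm{KL}(\mathbb P^{(k)}\|\,\mathbb P)\le\frac Cs\int_0^Tg_j(t)^2\,\mathrm dt\le\frac Cs\,(Tg_j^2+q).$$

There are at least $p/2-1$ candidates for $k$. By Fano's inequality, the error probability is at least

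$$1-\frac{Cc_8q+Cq/s+\log2}{\log(p/2-1)},$$

which exceeds $1/2$ for small $c_8$. □

## 5. Discussion

Under mutual excitation, screening works because indirect paths can only add to the direct effect. Under random signs it works because the indirect paths nearly cancel one another, for all pairs at once. The second mechanism also removes the false positives, so that no penalized regression is needed afterwards.

The results have several limits. The signs are independent across edges, which excludes networks that obey Dale's law, and we have not treated self-interactions such as refractoriness. The degree bound $s$ must be at least a power of $\log p$. We do not expect the exponent $11$ or the condition $\gamma<1$ to be sharp, and we do not know whether one long recording suffices at arbitrary coupling strength. Finally, as in Chen, Witten and Shojaie (2017), the tuning parameters depend on unknown constants.

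## Appendix A: Technical Proofs

### A.1. Proof of Lemma 1

**Proof.** We use Corollary 3.12 of Bandeira and van Handel (2016). Let $\mathbf X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and symmetrically distributed. If $\max_i\sum_j\mathrm{Var}(X_{ij})\le v^2$ and $|X_{ij}|\le v_*$, then $\|\mathbf X\|_{\rm op}\ge5v/2+t$ has probability at most $n\exp(-ct^2/v_*^2)$.

Apply this to the symmetric dilation of $\boldsymbol\omega(\Delta)$, with $v=\theta$, $v_*=\theta s^{-1/2}$ and $t=\theta/4$, for $\Delta$ in a grid of mesh $1/p$. The map $\boldsymbol\omega$ is $\theta_0\sqrt s$-Lipschitz in operator norm, and $s\ge q^{11}$. So $\mathcal G$ holds for typical signs.

By Taylor's theorem,

$$|J_{l,i}(t,u)-\phi_l'(U_l(t))\,\omega_{l,i}(t-u)|\le\tfrac12L_1L_2\theta^2S_{l,i}.\tag{21}$$

The row and column sums of $S$ are at most one. Hence $\|J\|_{\rm op}\le L_1\theta(3+L_2\theta/2)$ on $\mathcal G$. Also $\sum_lJ_{l,i}^2\le L_1^2\theta^2$, and $J(t,u)=0$ for $t\ge u+b$. Applying Itô's formula and Gronwall's inequality to (9) gives

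$$\mathbb E_uL_i^2\le\exp(bL_1^2\theta^2/\lambda_{\min}),\qquad\mathbb E_uL_i^4\le C.\tag{22}$$

The second bound uses $(1+x)^4-1-4x\le Cx^2$ for bounded $x$. The bound on $d_i^F$ follows from (22) and the Cauchy–Schwarz inequality.

If the vector $v$ is determined by the history before $u$, then

$$\mathbb E_u|A(t,u)v|^2\le\sup\|J(t,u)\|_{\rm op}^2\sum_iv_i^2\,\mathbb E_uL_i^2\le\alpha(t-u)^2|v|^2.\tag{23}$$

By the inequalities of Minkowski and Young, the norm of $\mathcal A^n$ is at most $\int_0^\tau\alpha^{*n}$. So the norm of $\mathcal A$ is at most $\gamma$, and the norm of $(\mathrm{Id}-\mathcal A)^{-1}=\sum_n\mathcal A^n$ is at most $\pi([0,\tau])\le C$.

By duality, (23) gives $|\mathbb E_u[A(t,u)^{\mathrm T}Z]|\le\alpha(t-u)(\mathbb E_u|Z|^2)^{1/2}$ for any random vector $Z$. Thus (10) implies

$$|\psi^F(u)|\le C(\mathbb E_u|D_uF|^2)^{1/2}+\int_u^\tau\alpha(t-u)\big(\mathbb E_u|\psi^F(t)|^2\big)^{1/2}\mathrm dt.$$

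Iterate this bound, using Minkowski's inequality. After $n$ steps the remainder is at most $(\gamma\tau/b)^n/n!$ times a finite quantity that does not depend on $n$. This proves (12). □

### A.2. Proof of Lemma 2

**Proof.** (a) For $F=\int f\,\mathrm dN_k$, equation (10) reads $(\mathrm{Id}-\mathcal A^*)\psi^F=fe_k$. By Lemma 1, $\|\psi^F\|^2$ is comparable to $\int f^2$. By (8), it is also comparable to $\mathrm{Var}(F)$.

(b) Let $F'=\int f'\,\mathrm dN_k$, with $f'$ supported before a time $t_0$ and $f$ supported after $t_0+t$. Then $\psi^{F'}$ vanishes after $t_0$. For $u\le t_0$, (12) gives $|\psi^F(u)|\le C\int_{\Delta\ge t}|f(u+\Delta)|\,\pi(\mathrm d\Delta)$. By Young's inequality,

$$|\mathrm{Cov}(F,F')|\le C\pi([t,\infty))\,\|f\|_2\|f'\|_2.$$

Take $f=h^{-1/2}\sum_rx(r)\mathbb 1_{I_r}$, and define $f'$ from $x'$ in the same way.

(c) Restrict the stationary process to $[0,\infty)$. Its intensity $\lambda^{\rm st}$ agrees with formula (1) after time $b$. Integrating (8) against its law shows that the difference of the two expectations is

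$$\mathbb E^{\rm st}\int_0^b\psi^F\cdot(\lambda^{\rm st}-\lambda)\,\mathrm du.$$

Here $|\lambda^{\rm st}-\lambda|\le\lambda_{\max}\sqrt p$, and (12) gives $|\psi^F(u)|\le C\pi([t-b,\infty))$. □

### A.3. Proof of Lemma 3

**Proof.** Let $Q$ be the sum in (2), and take $\tau=T$. Let $n(u)$ count the events of $N_j$ and $N_k$ in $[u-B-b-1,u)$. For $\Delta\ge0$ we have $\mathbb E_u|D_{u+\Delta}Q|^2\le C\{1+n(u)\}^2$. So (12) gives $|\psi^Q(u)|\le C\{1+n(u)\}$.

Dominate the counts in unit intervals by independent Poisson variables. By their tail bounds, and by Hoeffding's inequality for their truncated squares, with probability at least $1-p^{-10}$,

$$\sup_un(u)\le C\log(pT),\qquad\int_0^T\{1+n(u)\}^2\,\mathrm du\le CT.$$

Stop the martingale (8) when either bound first fails. A martingale with jumps at most $K$ and predictable variation at most $v$ exceeds $x$ with probability at most $\exp\{-x^2/(2v+2Kx)\}$ (van de Geer, 1995, Lemma 2.1). Since $T\ge q^{11}$, for any fixed $D$ the stopped martingale is at most $C\sqrt{Tq}$ in absolute value, with probability at least $1-p^{-D}$. This bounds $|Q-\mathbb EQ|$, and the same argument applies to $N_j([0,T])$.

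There are $\mathcal O(p^2/h)$ choices of $(j,k,r)$. To take a union bound, replace $q$ by $q+\log(1/h)$ in the martingale inequality. This enlarges the deviation by a factor of at most $C/h$, so the stochastic error in (2) is $\mathcal O(h^{-2}\sqrt{q/T})$.

By Lemma 2(c), the start from rest and the omitted boundary terms change $\mathbb EQ$ and $\mathbb EN_j([0,T])$ by $\mathcal O(q/h)$. Their effect on (2) is $\mathcal O(h^{-2}q/T)$. □

### A.4. Proof of Lemma 4

Changes of measure are a classical tool for dynamics with random couplings (Ben Arous and Guionnet, 1995). We change only one row or one column of $\boldsymbol\omega$, which is inexpensive.

**Proof.** Fix the signs outside $\mathcal I$. Let $\mathbb P^0$ and $\lambda^0$ belong to the network without the edges in $\mathcal I$. They do not depend on the remaining signs. Let $R=\mathrm d\mathbb P/\mathrm d\mathbb P^0$ and

$$\chi=\int_0^\tau\sum_l(\lambda_l-\lambda_l^0)^2/\lambda_l^0\,\mathrm dt.$$

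Then $R^2e^{-\chi}$ is the likelihood ratio of the intensities $\lambda_l^2/\lambda_l^0$ with respect to $\mathbb P^0$. Hence $\mathbb E^0[R^2e^{-\chi}]=1$.

For the edges into a node, only one intensity changes, so $\chi\le C\tau$. For the edges out of a node $i$, we have $\chi\le C\int N_i([t-b,t))^2\,\mathrm dt\le CN_i([0,\tau])^2$. In both cases, for every $D$ there is a constant $K'$ such that $\mathbb P(\chi>K'\ell)\le p^{-D}$, whatever the signs.

Let $\mathcal B_z$ be the event that $(\sum_e\sigma_eZ_e)^2>K\ell\sum_eZ_e^2$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal B_z)\le p^{-D}+e^{K'\ell/2}\,\mathbb P^0(\mathcal B_z)^{1/2}.$$

For a fixed trajectory, Hoeffding's inequality shows that $\mathcal B_z$ has probability at most $2e^{-K\ell/2}$ over the signs in $\mathcal I$. As $\mathbb P^0$ does not depend on these signs, the average of $\mathbb P^0(\mathcal B_z)$ over them obeys the same bound. For large $K$, Jensen's inequality then bounds the average of $\mathbb P(\mathcal B_z)$ by $2p^{-D}$.

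By Markov's inequality, $\int\mathbb P(\mathcal B_z)\,\mathrm dz\le p^{-D/2}$ outside a set of signs of probability $2p^{1-D/2}$. On $\mathcal B_z$ we use $(\sum_e\sigma_eZ_e)^2\le p\sum_eZ_e^2$. By the moment assumption and the Cauchy–Schwarz inequality, these events contribute at most $p^{1+C/2-D/4}$. This is below $p^{-20}$ for large $D$. □

### A.5. Proof of Lemma 5

**Proof.** Work on $\mathcal G$ and drop the superscript $G$. Put $\rho_l=\|\psi_l\|^2$ and $y_l=\|Y_l\|^2$. By (10), (11) and Lemma 1,

$$\sum_l\rho_l\le C,\qquad\sum_ly_l\le C.\tag{24}$$

Let $\nu=m/s^2$. The off-diagonal entries of $S^2$ and $SS^{\mathrm T}$ are at most $\nu$, and the diagonal entries of $S^2$ are at most $1/s$.

Since $G$ is local, each $|\psi_l^{[i]}(t)|$ is at most $C(1+n)^2$, where $n$ counts the events that enter $G$. So these variables have bounded moments. We omit additive terms of order $p^{-10}$, which are negligible because $\nu\ge p^{-2}$.

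*Step 1: removing the edges out of a node.* Write (8) for the network $[i]$, along the trajectory of the original network:

$$G=G_u^{[i]}+\int_{(u,\tau]}\psi^{[i]}\cdot\mathrm dM+\int_u^\tau\xi(t)\,\mathrm dt,\qquad\xi=\psi^{[i]}\cdot(\lambda-\lambda^{[i]}).\tag{25}$$

Let $\eta_i=\tau\|\xi\|^2$. Subtract (25) from (8) at $u=0$ and take variances. Separately, take the conditional expectation of (25) given the history at time $u$. These two operations give

$$\|\psi-\psi^{[i]}\|^2\le\eta_i/\lambda_{\min},\qquad\mathbb E(G_u-G_u^{[i]})^2\le\eta_i.\tag{26}$$

By Taylor's theorem, with sums over the children $l$ of $i$,

$$\xi=\sum_l\sigma_{l,i}Z_l+\mathcal O\Big(\sum_l|\psi_l^{[i]}|X_{l,i}^2\Big),\qquad Z_l=\psi_l^{[i]}\,\phi_l'(U_l^{[i]})\,\sigma_{l,i}X_{l,i}.$$

As a function of the trajectory, $Z_l$ does not depend on the signs of the edges out of $i$. So Lemma 4 applies with $\ell=q^2$ and $z=t$.

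Moreover, $|X_{l,i}|\le\theta s^{-1/2}N_i([0,\tau])$, and $N_i([0,\tau])\le Cq$ outside an event whose probability is below any prescribed power of $1/p$. We bound the first sum in $\xi$ by Lemma 4, and the second by the Cauchy–Schwarz inequality. Using $\tau\le Cq$ and then (26), we obtain

$$\eta_i\le Cq^5\sum_lS_{l,i}\|\psi_l^{[i]}\|^2\le Cq^5(S^{\mathrm T}\rho)_i+Cq^5\eta_i/s.$$

Since $s\ge q^{11}$, the last term can be absorbed. Thus, for every $i$,

$$\eta_i\le Cq^5(S^{\mathrm T}\rho)_i.\tag{27}$$

By (24), the right side is at most $Cq^5/s$. Together with (26), this proves (a).

Suppose from now on that $G$ involves only $N_k$. For $i\ne k$, node $i$ cannot affect $G$ in the network $[i]$. So $\psi_i^{[i]}=0$, and (26) gives $\rho_i\le C\eta_i$. Substituting (27) into itself once, we find for $i\ne k$ that

$$\eta_i\le Cq^5S_{k,i}+Cq^{10}\{(S^{\mathrm T})^2\rho\}_i\le Cq^5S_{k,i}+Cq^{10}(\nu+\eta_i/s).$$

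Absorbing the last term gives

$$\eta_i\le C(q^5S_{k,i}+q^{10}\nu),\qquad i\ne k.\tag{28}$$

*Step 2: removing the edges into a node.* Fix $i\ne k$. Define $L_n'$ by (9) with the term $l=i$ omitted, and let $\mathbf L'=\mathrm{diag}(L_n')$. Let $A'$ be $J\mathbf L'$ with row $i$ set to zero, and let $\mathcal A'$ be the corresponding operator. The bounds (22) and (23) hold for these objects too. Put

$$Y'=\sum_{n\ge0}(\mathcal A')^n(\lambda\psi^{[i]}).$$

This Volterra series converges for every trajectory, and $Y_i'=0$.

As functions of the trajectory, $Y'$ and $\mathbf L'$ do not depend on the signs of the edges into $i$. Indeed, $\mathbf L'$ and $A'$ use only the other rows of $\boldsymbol\omega$. The same is true of $\lambda\psi^{[i]}$, because $\psi_i^{[i]}=0$ and the nodes other than $i$ evolve autonomously in the network $[i]$.

We have

$$(\mathrm{Id}-\mathcal A)(Y-Y')=\lambda(\psi-\psi^{[i]})+(\mathcal A-\mathcal A')Y',\qquad A-A'=J(\mathbf L-\mathbf L')+e_ie_i^{\mathrm T}J\mathbf L'.\tag{29}$$

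Let $\Sigma=\sum_nS_{i,n}\|Y_n'\|^2$. We bound the contributions of the two parts of $A-A'$ to $\|(\mathcal A-\mathcal A')Y'\|^2$.

For the first part, (9) gives

$$\mathrm d(L_n-L_n')=(L_n-L_n')\sum_{l\ne i}\frac{J_{l,n}}{\lambda_l}\,\mathrm dM_l+L_n\frac{J_{i,n}}{\lambda_i}\,\mathrm dM_i.$$

Since $J_{i,n}^2\le CS_{i,n}$, Gronwall's inequality yields $\mathbb E_u(L_n-L_n')^2\le CS_{i,n}$. Arguing as in (23), this part contributes at most $C\Sigma$.

For the second part, (21) gives

$$\sum_nJ_{i,n}(t,u)L_n'(t,u)Y_n'(u)=\phi_i'(U_i(t))\sum_n\sigma_{i,n}Z_n+\mathcal O\Big(\sum_nS_{i,n}|L_n'(t,u)Y_n'(u)|\Big),$$

where $Z_n=s^{-1/2}a_{i,n}(t-u)L_n'(t,u)Y_n'(u)$ and $n$ ranges over the parents of $i$. By (22) and the Cauchy–Schwarz inequality, the remainder contributes at most $C\Sigma$.

To the main term we apply Lemma 4, with $\ell=q$ and $z=(t,u)$. We must check its moment condition. By (22) and Minkowski's inequality, $\mathbb E_u|\mathbf L'v|^4\le C|v|^4$. Summing the series for $Y'$ then gives $(\mathbb E|Y'(u)|^4)^{1/4}\le C\sqrt p\,e^{C\tau}\le p^C$, as required. So the main term contributes at most $Cq\Sigma$.

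By (26), (29) and Lemma 1,

$$\|Y-Y'\|^2\le C\eta_i+Cq\Sigma\le C\eta_i+Cq(Sy)_i+Cq\|Y-Y'\|^2/s.$$

Absorb the last term and use $Y_i'=0$. This gives

$$y_i\le C\eta_i+Cq(Sy)_i,\qquad i\ne k.\tag{30}$$

*Step 3: using the overlap.* Substitute (30) into itself once. For $i\ne k$,

$$y_i\le C\eta_i+CqS_{i,k}\,y_k+Cq\sum_{l\ne k}S_{i,l}\eta_l+Cq^2(S^2y)_i.$$

By (28), the sum over $l$ is at most $C\{q^5(SS^{\mathrm T})_{i,k}+q^{10}\nu\}\le Cq^{10}\nu$. By (24), $y_k\le C$ and $(S^2y)_i\le C\nu+y_i/s$. Absorbing the term in $y_i$, we conclude that

$$y_i\le C(q^5S_{k,i}+qS_{i,k}+q^{11}\nu).$$

Since $q^{11}\nu=\varepsilon^2$, this proves (b). □

### A.6. Proof of Proposition 1

**Proof.** Apply Lemma 4 to the edges into $j$, with $Z_l=\sigma_{j,l}X_{j,l}(t)$ and a one-point parameter space. For typical signs, $\mathbb E|U_j(t)-\mu_j(t)|\le C\sqrt q$ for all $j$ and all $t$ in a grid of mesh $1/p$. The left side is $C\sqrt s$-Lipschitz in $t$, so the bound extends to $[0,\tau]$. By Assumption 1 and Jensen's inequality,

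$$g_j(t)\ge\phi_j'(\mu_j(t))\exp\{-L_2\,\mathbb E|U_j(t)-\mu_j(t)|\}.$$

The stationary case follows from Lemma 2(c) with $\tau=Cq$. □

### A.7. Proof of Proposition 2

**Proof.** Take $\lfloor p/(m+2)\rfloor$ disjoint blocks. In each block, $m$ source nodes send edges to the same two sinks, which we call $j$ and $k$. Set all $\mu_l=0$. Use one link $\phi$ that satisfies Assumption 1 and has slope one on $[-1,1]$. Use one shape $a\ge0$, with $\theta$ small enough that $\gamma<1$.

The sources are independent Poisson processes. By Mecke's formula, every edge has a cross-covariance of size $\mathcal O(s^{-1/2})$ at all lags.

In a given block, $\sum_l\sigma_{j,l}\sigma_{k,l}\ge\sqrt{mq}$ has probability $p^{-1/2+o(1)}$, by the moderate deviation estimate for binomial variables. Given the products $\sigma_{j,l}\sigma_{k,l}$, the signs into either sink are still uniform. So by Chebyshev's inequality, the stationary means of $U_j$ and $U_k$ lie in $[-1/2,1/2]$ with conditional probability $1-\mathcal O(m/s)$. There are $p^{1-o(1)}$ independent blocks. With probability tending to one, some block has both properties.

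In that block, Bernstein's inequality shows that $U_j$ and $U_k$ lie outside $[-1,1]$ with probability at most $Ce^{-cs/m}$. This is smaller than any power of $1/s$. Replacing $\phi$ by its affine extension therefore changes $\mathrm{Cov}(\lambda_j(t),\lambda_k(t'))$ by $o(1/s)$. Given the sources, the sinks are independent Poisson processes, so

$$V_{j,k}(0)=\frac{\phi(0)}{sh^2}\sum_l\sigma_{j,l}\sigma_{k,l}\int\Big(\int_0^ha(t-u)\,\mathrm dt\Big)^2\mathrm du+o(1/s)\ge c\sqrt{\frac{\log\log p}{s}}.$$

For large $p$ this exceeds the cross-covariance of every edge, although $j$ and $k$ are not adjacent. □
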